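\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[a4paper]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{asm}{Assumption}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\hP}{\hat{\mathbb{P}}_n}
\newcommand{\Zn}{\mathbb{Z}_n}
\newcommand{\hp}{\hat{p}_n}
\newcommand{\hmu}{\hat{\mu}_n}
\newcommand{\hnu}{\hat{\nu}_n}
\newcommand{\W}{\mathsf{W}}
\newcommand{\E}{\operatorname{E}}

\begin{document}

\title{Necessary and Sufficient Conditions for the Efficiency of Non-Parametric Maximum Likelihood Density Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The maximum likelihood density estimator over a Sobolev ball of order $t$ is shown to satisfy a Donsker-type theorem if and only if $\Prob(p_0(X)\le u)=o(u^{(2t+d)/(4t-d)})$ as $u\to0$. Here $p_0$ is any density in the open ball, on $[0,1]^d$ or on $\mathbb{R}^d$, and either $d=1$ and $t>1/2$, or $t>d$. In particular, the Donsker-type theorem fails for the Cauchy law for every $t$. On the cube, in every dimension, it holds for all such densities if and only if $t\ge d$. For positive densities on the boundary of the ball it holds if and only if the density is sufficiently rough. Consequences for the efficiency of indirect inference estimators are derived. The results rest on an exact formula for the plug-in error in terms of a Lagrange multiplier, and on finite-sample upper and lower bounds for this multiplier.
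\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$ be independent observations from a law $\Prob$ with density $p_0$. Let $\hp$ be the non-parametric maximum likelihood (NPML) estimator over a Sobolev ball of order $t$ and radius $D$. In a regular parametric model, substituting the maximum likelihood estimator into a smooth functional gives an efficient estimator of that functional. The non-parametric version of this principle is the \emph{Donsker-type theorem}, or \emph{plug-in property}: the process
\begin{equation}
f\mapsto\sqrt{n}\int(\hp-p_0)f,  \label{process}
\end{equation}
indexed by a ball of smooth functions, converges weakly to the $\Prob$-Brownian bridge.

Nickl (2007) proved such a theorem for models of densities on a bounded interval that share a positive lower bound; see also Gin\'e and Nickl (2016, Section 7.2). Gach and P\"otscher (2011) removed the lower bound from the model and made the theorem uniform in a parameter. This enabled them to confirm the suggestion of Gallant and Long (1997) that indirect inference becomes efficient when the auxiliary estimator is an NPML-estimator. All these results assume that
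\begin{enumerate}
\item the true density is bounded away from zero, and
\item its Sobolev norm is strictly smaller than $D$.
\end{enumerate}
The first assumption rules out every law with unbounded support, including the normal law, and every density with a zero. Kernel estimators need no such assumption (Gin\'e and Nickl (2008)). The question is thus whether the two assumptions are due to the method of proof or reflect limits of maximum likelihood itself.

We answer this question by replacing each assumption with a condition that is \emph{necessary and sufficient}. Let the sample space be $[0,1]^d$ or $\mathbb{R}^d$, let $d=1$ and $t>1/2$, or let $t>d$, and let $p_0$ be any density of norm less than $D$. Our main result, Theorem \ref{main}, states that the Donsker-type theorem holds if and only if
\begin{equation}
\Prob\left(p_0(X)\le u\right)=o\left(u^{(2t+d)/(4t-d)}\right)\quad\text{as }u\to0.  \label{C}
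\end{equation}
If (\ref{C}) fails, efficiency is already lost for a single compactly supported $C^\infty$-function $f$. On the real line, for example, the plug-in property holds for the normal law exactly when $t\ge1$, for the logistic law exactly when $t>1$, and for the Cauchy law for no $t$. On the cube, in any dimension, it holds for all $p_0$ in the open ball exactly when $t\ge d$ (Theorem \ref{cube}). This is twice the smoothness that makes the model a Donsker class. The second assumption is dealt with in Theorem \ref{sphere}: for a positive density of norm $D$ on the cube, the plug-in property holds exactly when the density has, roughly speaking, \emph{fewer} than $2t-d/2$ derivatives. Finally, Theorem \ref{MD} shows that the plug-in property makes NPML-based indirect inference efficient also for unbounded supports and vanishing densities. If the property fails, then (under a mild non-degeneracy condition) efficiency is lost in a regular model even with infinitely many simulations.

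The earlier proofs expand the score around $p_0$, which requires a lower bound on the density. We proceed differently. Gach and P\"otscher (2011, Theorem 5) observed that $\hp$ always lies on the boundary of the ball. Denote by $\hmu$ the Lagrange multiplier of the norm constraint. Perturbing $\hp$ multiplicatively gives the identity
\begin{equation*}
\int f\hp-\frac1n\sum_{i=1}^nf(X_i)=\hmu\left(D^2\int f\hp-\langle\hp,f\hp\rangle\right),
\end{equation*}
where $\langle\cdot,\cdot\rangle$ is the Sobolev inner product. The problem thus reduces to deciding whether $\sqrt{n}\hmu\to0$. We bound $\hmu$ from above by a leave-one-out argument, and from below by counting isolated observations. The reason behind (\ref{C}) is that the estimator has to place a bump at each isolated observation. These bumps use up the norm budget, and when there are too many of them the bulk of the distribution is oversmoothed.

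Some further literature should be mentioned. The term ``plug-in property'' is due to Bickel and Ritov (2003). For likelihood estimators under shape constraints see D\"umbgen and Rufibach (2009), S\"ohl (2015), and Mukherjee and Sen (2019). The last paper needs no lower bound on the density, but it relies on the explicit form of the Grenander estimator. Sufficient conditions for the efficiency of sieved or penalized estimators are given by Shen (1997) and, for log-splines, by Hou, Zhao, Li, and van der Laan (2026). Regions of low density are known to affect pointwise rates (Patschkowski and Rohde (2016)) and asymptotic equivalence with white noise (Ray and Schmidt-Hieber (2019)). Efficient simulation-based estimators that use other auxiliary estimators are studied by Nickl and P\"otscher (2010) and by Kaji, Manresa, and Pouliot (2023). We know of no earlier necessary condition for the convergence of (\ref{process}).

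As for the tools, first-order conditions for likelihoods with a Sobolev penalty go back to de Montricher, Tapia, and Thompson (1975). Bounding average leave-one-out stability by a trace is an idea from learning theory; see Koren and Levy (2015) and Gonen and Shalev-Shwartz (2018). Bounding such spectral quantities by piecewise polynomial approximation is the method of Birman and Solomyak (1967). The function $\psi$ in (\ref{psi}) is a standard device for convex models; see van de Geer (2000).

The paper is organized as follows. Sections \ref{sec:prelim} and \ref{sec:frame} contain notation and assumptions. The basic identity is proved in Section \ref{sec:exist}, the bounds for the multiplier in Section \ref{sec:rates}, and the Donsker-type theorems in Sections \ref{sec:donsker} and \ref{sec:sphere}. Section \ref{sec:md} treats indirect inference. Two technical proofs are given in the appendices.

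\section{Preliminaries and Notation\label{sec:prelim}}

Throughout, $\Omega$ is either $[0,1]^d$ or $\mathbb{R}^d$. Integrals without a specified measure are Lebesgue integrals, taken over $\Omega$ unless indicated otherwise. Cubes are closed and parallel to the axes, and $B(x,r)=\{y\in\Omega:|y-x|_\infty\le r\}$. We write $\mathcal{C}$ for the set of restrictions to $\Omega$ of compactly supported $C^\infty$-functions on $\mathbb{R}^d$. Fix a $C^\infty$-function $\chi$ with values in $[0,1]$ and support in $(-1,1)^d$ that equals $1$ near the origin, and put $\chi_{x,r}=\chi((\cdot-x)/r)$. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $n$, on the data, or on the auxiliary numbers $\mu$ and $\varepsilon$ used below.

For $t>0$ and a function $g$ on $\Omega$ define the measure
\begin{equation*}
\sigma_g(B)=\sum_{|\alpha|\le\lfloor t\rfloor}\int_B(\partial^\alpha g)^2+\sum_{|\alpha|=\lfloor t\rfloor}\int_B\int_\Omega\frac{(\partial^\alpha g(x)-\partial^\alpha g(y))^2}{|x-y|^{d+2(t-\lfloor t\rfloor)}}\,dy\,dx,
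\end{equation*}
where derivatives are weak derivatives and the second sum is omitted for integer $t$. The Sobolev space $\W^t$ is the Hilbert space with norm $\|g\|_t=\sigma_g(\Omega)^{1/2}$, and $\mathcal{U}_t$ is its closed unit ball. The $L^2$-norm is written $\|\cdot\|_0$. \emph{From now on $t>d/2$ is fixed}, and we write $\W$, $\|\cdot\|$, $\langle\cdot,\cdot\rangle$, and $\mathcal{U}$ without the index $t$. Elements of $\W$ are identified with their continuous versions. If $\varphi\in\W$ vanishes outside $B=B(x,r)$, the Cauchy--Schwarz inequality gives
\begin{equation}
|\langle g,\varphi\rangle|\le(2\sigma_g(B))^{1/2}\|\varphi\|.  \label{localCS}
\end{equation}

\begin{prop}
\label{sob}(a) $\W$ is continuously embedded in a H\"older space, its elements vanish at infinity if $\Omega=\mathbb{R}^d$, and $\mathcal{C}$ is dense in $\W$. We have $\|fg\|\le C\|f\|\|g\|$. Moreover, $\|\chi_{x,r}\|\le Cr^{d/2-t}$ for $r\le1$, and $\|\chi_{0,r}g\|\le C\|g\|$ for $r\ge1$.

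(b) There is an integer $J$ such that $\|fF(g)\|\le C\|f\|\max_{j\le J}\|F^{(j)}\|_\infty$ for all $F\in C^\infty(\mathbb{R})$, all $f\in\W$, and all $g$ in a given bounded subset of $\W$.

(c) For $0\le s\le t$ we have $\|g\|_s\le C\|g\|_0^{1-s/t}\|g\|^{s/t}$. The restriction of $\mathcal{U}$ to a compact set has sup-norm $\delta$-entropy $O(\delta^{-d/t})$.

(d) Let $Q\subseteq\Omega$ be a cube of side $\ell$, and let $\Pi_Q$ be the $L^2(Q)$-projection onto the polynomials of degree less than $t$. Then
\begin{equation*}
\sup_Q|g-\Pi_Qg|\le C\ell^{t-d/2}\sigma_g(Q)^{1/2}\quad\text{and}\quad\sup_Q|\Pi_Qg|\le C\ell^{-d}\int_Q|g|.
\end{equation*}

(e) If $f\in\mathcal{C}$ and $g_n\to0$ weakly in $\W$, then $\langle g_n,f^2g_n\rangle-\|fg_n\|^2\to0$.
\end{prop}

Parts (a)--(c) are classical; see Runst and Sickel (1996) and Edmunds and Triebel (1996). Part (d) follows by scaling from the Sobolev embedding and the Bramble--Hilbert lemma (Dupont and Scott (1980)). Part (e) is proved in Appendix \ref{appA}.

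\section{The Framework and Assumptions\label{sec:frame}}

Let $X_1,X_2,\ldots$ be i.i.d.\ with values in $\Omega$, law $\Prob$, and density $p_0$. Let $\Pn$ be the empirical measure and $\Zn=\Pn-\Prob$. For $s>d/2$ the point evaluations form a bounded subset of the dual of $\W^s$. By the central limit theorem in Hilbert space, $\mathcal{U}_s$ is therefore $\Prob$-Donsker, and $\|\Zn\|_{\mathcal{U}_s}:=\sup_{f\in\mathcal{U}_s}|\Zn f|=O_\Prob(n^{-1/2})$.

Fix $0<D<\infty$. The NPML-estimator maximizes $L_n(p)=\Pn\log p$ over
\begin{equation*}
\mathcal{P}=\left\{p\in\W:\ p\ge0,\ \int p\le1,\ \|p\|\le D\right\}.
\end{equation*}
Sub-probability densities are admitted only to ensure that a maximizer exists when $\Omega=\mathbb{R}^d$. Under Assumption \ref{A2} or \ref{A3} below, the maximizer will be seen to integrate to one with probability tending to one. It then coincides with the maximizer over the probability densities in $\mathcal{P}$, which for $\Omega=[0,1]$ is the estimator of Gach and P\"otscher (2011) with $\zeta=0$.

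\begin{asm}
\label{A1}$p_0\in\W$ and $\|p_0\|\le D$.
\end{asm}

This assumption says that the model is correctly specified, and it is maintained throughout. The next two assumptions describe the two cases to be studied.

\begin{asm}
\label{A2}$\|p_0\|<D$.
\end{asm}

\begin{asm}
\label{A3}$\Omega=[0,1]^d$, $\min p_0>0$, and $\|p_0\|=D>1$.
\end{asm}

[On the cube, the condition $D>1$ only says that the model contains a density other than the uniform one.] The mass of the low-density region is denoted by
\begin{equation*}
G(u)=\Prob\{x:p_0(x)\le u\}.
\end{equation*}

\section{Non-Parametric Maximum Likelihood Estimators}

\subsection{Existence, the Basic Identity, and Consistency\label{sec:exist}}

\begin{thm}
\label{exist}(a) $L_n$ has a unique maximizer $\hp$ in $\mathcal{P}$, and $\|\hp\|=D$. There is a unique number $\hmu\in(0,D^{-2}]$ such that, with $\hnu=1-\hmu D^2$,
\begin{equation}
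\Pn(\varphi/\hp)\le\hnu\int\varphi+\hmu\langle\hp,\varphi\rangle  \label{VI}
\end{equation}
for every integrable $\varphi\in\W$ that satisfies $\hp+\delta\varphi\ge0$ for some $\delta>0$. Both $\hp$ and $\hmu$ are measurable, and $\hnu(1-\int\hp)=0$.

(b) Let $\hP$ be the measure with density $\hp$. For every $f\in\W$,
\begin{equation}
(\hP-\Pn)f=\hmu\left(D^2\,\hP f-\langle\hp,f\hp\rangle\right).  \label{identity}
\end{equation}
In particular, $\|\hP-\Pn\|_{\mathcal{U}}\le C\hmu$.
\end{thm}

\begin{proof}
(a) The set $\mathcal{P}$ is convex and weakly compact, and $L_n$ is weakly continuous with values in $[-\infty,\infty)$. Hence a maximizer $\hp$ exists, and $\hp(X_i)>0$ for all $i$. A small multiple of a Gaussian function satisfies the constraints $\int p\le1$ and $\|p\|\le D$ strictly. By the Lagrange multiplier theorem for convex programs (Luenberger (1969, Section 8.3)), there are $\hnu,\hmu\ge0$ such that every maximizer also maximizes
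\begin{equation}
L_n(p)-\hnu\int p-\frac{\hmu}{2}\|p\|^2  \label{lagr}
\end{equation}
over all non-negative integrable $p\in\W$, and such that $\hnu(1-\int\hp)=\hmu(D-\|\hp\|)=0$. Differentiation gives (\ref{VI}), and the choice $\varphi=\pm\hp$ gives $1=\hnu+\hmu D^2$.

For $\varphi=\chi_{X_1,r}$ with small $r$, both $\varphi$ and $-\varphi$ are allowed in (\ref{VI}), so that
\begin{equation*}
\Pn(\varphi/\hp)-\int\varphi=\hmu\left(\langle\hp,\varphi\rangle-D^2\int\varphi\right).
\end{equation*}
The left-hand side is positive for small $r$. Hence $\hmu$ is positive and is determined by $\hp$. It follows that $\|\hp\|=D$, and that $\hp$ is unique because (\ref{lagr}) is strictly concave. By Berge's maximum theorem $\hp$ is a weakly continuous function of the data, and the last display shows that $\hmu$ is continuous as well.

(b) Apply (\ref{VI}) to $\varphi=\pm f\hp$, which is allowed since $f$ is bounded. The final claim follows from Proposition \ref{sob}(a).
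\end{proof}

We write $e_n=\hp-p_0$. We shall repeatedly use the function $\psi(y)=2(y-1)/(y+1)$, $y\ge0$. It is increasing, bounded by $2$ in absolute value, Lipschitz with constant $2$, and satisfies
\begin{equation}
1-\frac1y+\frac{(y-1)^2}{y(y+1)}=\psi(y)=y-1-\frac{(y-1)^2}{y+1}.  \label{psi}
\end{equation}
Put $\psi_p=\psi(p/p_0)$ on $\{p_0>0\}$ and $\psi_p=0$ elsewhere. With the convention $0/0=0$ we have, on all of $\Omega$,
\begin{equation}
p_0\psi_p=p-p_0-\frac{(p-p_0)^2}{p+p_0}.  \label{psi2}
\end{equation}

\begin{prop}
\label{cons}Almost surely, $e_n\to0$ in $L^2$, uniformly on $\Omega$, and weakly in $\W$.
\end{prop}

\begin{proof}
The class $\{\psi_p:p\in\mathcal{P}\}$ is uniformly bounded, and it is totally bounded in the sup-norm on each compact subset of $\{p_0>0\}$. It therefore has finite $L^1(\Prob)$-bracketing numbers and is a Glivenko--Cantelli class. Differentiating $L_n$ at $\hp$ in the direction of $p_0$ and using (\ref{psi}), we get $0\le\Pn(1-p_0/\hp)\le\Pn\psi_{\hp}$. By (\ref{psi2}),
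\begin{equation*}
\int\frac{e_n^2}{\hp+p_0}\le-\Prob\psi_{\hp}\le\Zn\psi_{\hp}\to0\quad\text{a.s.}
\end{equation*}
As $\mathcal{P}$ is uniformly bounded, $\|e_n\|_0\to0$. The other claims follow from $\|e_n\|\le2D$ and Proposition \ref{sob}(a),(c).
\end{proof}

\subsection{Rates of Convergence for the Lagrange Multiplier\label{sec:rates}}

The constants in Theorem \ref{upper}, Corollary \ref{explicit}, and Theorem \ref{lower} depend only on $d$, $t$, and $D$. We begin with the upper bound.

\begin{thm}
\label{upper}Let $\mathcal{Q}$ be any finite family of cubes contained in $\Omega$. Let $\ell(x)$ be the smallest side of a cube in $\mathcal{Q}$ that contains $x$, with $\ell(x)=\infty$ if there is none. Then, for all $\mu>0$ and $n\ge2$,
\begin{equation*}
(D-\|p_0\|)\E\hmu\le C\left[\mu+\frac{\#\mathcal{Q}}{n}+\int\min\left(p_0,\frac{\ell^{2t-d}}{n\mu p_0}\right)\right].
\end{equation*}
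\end{thm}

\begin{proof}
\emph{Step 1: Passage to a fixed penalty.} Let $\bar p$ be the unique maximizer over $\mathcal{P}$ of
\begin{equation}
\sum_{j=1}^n\log p(X_j)-\frac{n\mu}{2}\|p\|^2,  \label{pen}
\end{equation}
and put $y_i=\bar p(X_i)/p_0(X_i)$. We claim that
\begin{equation}
\hmu D(D-\|p_0\|)\le2\mu D^2+\frac1n\sum_{i=1}^n(1-1/y_i).  \label{step1}
\end{equation}
Suppose $\hmu\ge\mu$. By (\ref{lagr}) and $\hnu(1-\int\hp)=0$, the estimator $\hp$ maximizes $L_n(p)-\hmu\|p\|^2/2$ over $\mathcal{P}$. It also maximizes $(\hmu-\mu)\|p\|^2/2$, and so $\bar p=\hp$. Now (\ref{VI}) with $\varphi=p_0-\hp$ gives
\begin{equation*}
\Pn(1-p_0/\hp)\ge\hmu\langle\hp,\hp-p_0\rangle\ge\hmu D(D-\|p_0\|).
\end{equation*}
Suppose next that $\hmu<\mu$. Then the left-hand side of (\ref{step1}) is at most $\mu D^2$, while the first-order condition for $\bar p$ gives $\Pn(1-p_0/\bar p)\ge\mu\langle\bar p,\bar p-p_0\rangle\ge-\mu D^2$. This proves (\ref{step1}).

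\emph{Step 2: Leaving one observation out.} Define an equivalent Hilbert norm $H^{1/2}$ on $\W$, and numbers $\kappa_i$, by
\begin{equation*}
H(g)=\sum_{j=1}^n\frac{g(X_j)^2}{\bar p(X_j)^2}+n\mu\|g\|^2,\qquad\kappa_i=\sup_{H(g)\le1}\frac{g(X_i)^2}{\bar p(X_i)^2}.
\end{equation*}
Fix $i$, and let $\bar p^{(i)}$ maximize (\ref{pen}) over $\mathcal{P}$ with the $i$-th summand deleted. Put $g=\bar p-\bar p^{(i)}$, $r_j=\bar p^{(i)}(X_j)/\bar p(X_j)$, and $z=1-r_i\le1$. Differentiating each of the two criteria at its maximizer in the direction of the other maximizer, we obtain
\begin{equation*}
\sum_j(r_j-1)+n\mu\langle\bar p,g\rangle\le0,\qquad\sum_{j\ne i}(1/r_j-1)-n\mu\langle\bar p^{(i)},g\rangle\le0.
\end{equation*}
The sum of these inequalities is
\begin{equation*}
\sum_{j\ne i}\frac{(r_j-1)^2}{r_j}+n\mu\|g\|^2\le z.
\end{equation*}
Hence $0\le z\le1$. For $j\ne i$ we get $(r_j-1)^2\le r_j$, and so $r_j\le3$. Consequently $H(g)\le3z+z^2\le4z$. Since $z^2\le\kappa_iH(g)$, we conclude that $z\le4\kappa_i$. For $0\le r\le1$ we have
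\begin{equation*}
\psi(y)-\psi(ry)=\frac{4y(1-r)}{(y+1)(ry+1)}\le4(1-r),
\end{equation*}
and thus $\psi(y_i)\le\psi_{\bar p^{(i)}}(X_i)+16\kappa_i$. As $\bar p^{(i)}$ is independent of $X_i$ and integrates to at most one, (\ref{psi2}) gives $\E\psi_{\bar p^{(i)}}(X_i)\le0$.

Let $\eta=1/96$ and $N=\#\{i:y_i\le\eta\}$. By (\ref{psi}), $1-1/y\le\psi(y)-16\cdot\mathbf{1}\{y\le\eta\}$. Altogether,
\begin{equation}
\E\sum_{i=1}^n(1-1/y_i)\le16\,\E\left(\sum_{i=1}^n\kappa_i-N\right).  \label{step2}
\end{equation}

\emph{Step 3: A trace bound.} Let $A=\{x:\ell(x)^{2t-d}<n\mu p_0(x)^2\}$. Let $V$ be the closed subspace of those $g\in\W$ for which $\Pi_Qg=0$ for all $Q\in\mathcal{Q}$, and $g(X_i)=0$ whenever $X_i\notin A$ or $y_i\le\eta$. Its codimension is at most $C\#\mathcal{Q}+n\Pn(A^c)+N$. Choose an $H$-orthonormal basis $(g_k)$ of $\W$ that consists of a basis of $V$ and a basis of its $H$-orthogonal complement. Then
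\begin{equation*}
\sum_i\kappa_i=\sum_k\sum_i\frac{g_k(X_i)^2}{\bar p(X_i)^2}.
\end{equation*}
Each $g_k$ in the complement contributes at most $H(g_k)=1$. For $x\in A$, Proposition \ref{sob}(d) yields
\begin{equation*}
\sum_{g_k\in V}g_k(x)^2=\sup\{g(x)^2:g\in V,\ H(g)\le1\}\le\frac{C\ell(x)^{2t-d}}{n\mu}.
\end{equation*}
Functions in $V$ can be non-zero only at observations with $X_i\in A$ and $\bar p(X_i)>\eta p_0(X_i)$. Therefore
\begin{equation*}
\sum_i\kappa_i-N\le C\#\mathcal{Q}+n\Pn(A^c)+\frac{C}{n\mu}\sum_{i:X_i\in A}\frac{\ell(X_i)^{2t-d}}{p_0(X_i)^2}.
\end{equation*}
Take expectations and combine the result with (\ref{step1}) and (\ref{step2}).
\end{proof}

To $n$ and $0<\mu\le1$ we associate a length $h$ and a density level $u$ by
\begin{equation}
h=(\mu/n)^{1/(2t+d)},\qquad u=\frac{1}{nh^d}=\frac{h^{2t}}{\mu}=\left(\frac{h^{2t-d}}{n\mu}\right)^{1/2}.  \label{scales}
\end{equation}
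A bump of width $h$ and height $u$ has mass of order $1/n$ and squared norm of order $1/(n\mu)$. The following corollary is obtained in Appendix \ref{appB} by suitable choices of $\mathcal{Q}$.

\begin{cor}
\label{explicit}Let $0<\mu\le1$ and $n\ge2$.

(a) We have $(D-\|p_0\|)\E\hmu\le C\left[\mu+\int\min(p_0,u)\right]$.

(b) If $d=1$, $t\le1$, and $\mu\|p_0\|_\infty\le1$, then
\begin{equation*}
(D-\|p_0\|)\E\hmu\le C\Big[\mu+\sum_{j\ge0}2^{-j(2t+1)}G(5\cdot4^{jt}u)\Big].
\end{equation*}
\end{cor}

For fixed $\mu$ we have $u\to0$ as $n\to\infty$. Under Assumption \ref{A2}, Part (a) thus gives $\E\hmu\to0$. Hence $\hnu>0$ and $\int\hp=1$ with probability tending to one, as announced in Section \ref{sec:frame}.

We turn to the lower bound. An observation $X_i$ is called \emph{$h$-isolated} if $B(X_i,h)$ contains no $X_j$ with $j\ne i$.

\begin{thm}
\label{lower}Let $1/n\le\mu\le\min(1,D^{-2}/2)$.

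(a) If $\hmu\le\mu$, then at most $Cn\mu$ observations are $h$-isolated.

(b) Let $T=\{x\in\Omega:\Prob(B(x,h))\le1/n\}$. If $\Pr(\hmu>\mu)\le1/60$, then $\Prob(T)\le C\mu$.
\end{thm}

\begin{proof}
(a) Note that $1/2\le\hnu\le1$. Let $X_i$ be $h$-isolated, and put $B=B(X_i,h)$ and $s=(n\mu\,\sigma_{\hp}(B))^{1/2}$. It suffices to show that $s\ge c$, because no point belongs to more than $2^d$ such sets $B$ and $\sigma_{\hp}(\Omega)=D^2$. We may thus assume that $s$ is smaller than a suitable constant.

If $\delta\le1$ and $\varphi=\chi_{x,\delta h}$ vanishes on $\Omega\setminus B$, then (\ref{localCS}), Proposition \ref{sob}(a), and (\ref{scales}) give
\begin{equation}
\hmu|\langle\hp,\varphi\rangle|\le Cs\,\delta^{d/2-t}h^d.  \label{bump}
\end{equation}
Choose a cube $Q\subseteq\Omega$ of side $h$ that contains $X_i$, so that $Q\subseteq B$, and put $M=\sup_Q\hp$. By Proposition \ref{sob}(d), $\sup_Q|\hp-\Pi_Q\hp|\le Csu$.

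We first show that $M\le C_1u$ for a constant $C_1\ge1$. Suppose $M\ge u$. As $s$ is small, $|\hp-\Pi_Q\hp|\le M/8$ on $Q$. By the equivalence of norms on polynomials, the gradient of $\Pi_Q\hp$ is at most $CM/h$ on $Q$. Hence $\hp\ge M/2$ on a subcube of $Q$ of side $2\delta_0h$, where $\delta_0>0$ depends only on $d$ and $t$. Let $x$ be the center of this subcube and $\varphi=\chi_{x,\delta_0h}$. Then $-\varphi$ is allowed in (\ref{VI}). Since $Q$ contains only one observation, we obtain
\begin{equation*}
ch^d\le\hnu\int\varphi\le\Pn(\varphi/\hp)+Csh^d\le\left(\frac{2u}{M}+Cs\right)h^d.
\end{equation*}
For small $s$ this gives $M\le C_1u$.

Now apply (\ref{VI}) and (\ref{bump}) to $\varphi=\chi_{X_i,\delta h}$. This yields
\begin{equation*}
\frac{h^d}{C_1}\le\frac{1}{n\hp(X_i)}\le(2\delta h)^d+Cs\,\delta^{d/2-t}h^d.
\end{equation*}
Choosing $\delta$ such that $(2\delta)^d=1/(2C_1)$, we arrive at $s\ge c$.

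(b) Put $a=n\Prob(T)$. We may assume $a\ge1$. Let $N$ be the number of $h$-isolated observations that fall in $T$. Then $\E N\ge a(1-1/n)^{n-1}\ge a/e$ and $\E N^2\le a+a^2\le2a^2$. By the Paley--Zygmund inequality, $N\ge a/(2e)$ with probability at least $1/(8e^2)>1/60$. This event intersects $\{\hmu\le\mu\}$, and Part (a) gives $a\le Cn\mu$.
\end{proof}

The two bounds match in the following sense.

\begin{thm}
\label{rate}Let Assumption \ref{A2} hold. Suppose that either $0<\gamma<1$, or $d=1$, $t\le1$, and $0<\gamma<1+1/(2t)$. Put $\beta=2t\gamma/(2t+d+d\gamma)$. Then $\hmu=o_\Prob(n^{-\beta})$ if and only if $G(u)=o(u^\gamma)$ as $u\to0$.
\end{thm}

\begin{proof}
Note that $0<\beta<1$. Given a small $\varepsilon>0$, take $\mu=\varepsilon n^{-\beta}$ and denote the corresponding $h$, $u$, and $T$ by $h_n$, $u_n$, and $T_n$. By (\ref{scales}),
\begin{equation*}
u_n=\varepsilon^{-d/(2t+d)}n^{-\beta/\gamma}\ge4n^{-\beta/\gamma}.
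\end{equation*}

\emph{Sufficiency.} Suppose $G(u)=o(u^\gamma)$. If $\gamma<1$, then
\begin{equation*}
\int\min(p_0,u)=u\int_u^\infty G(v)v^{-2}\,dv=o(u^\gamma).
\end{equation*}
In the other case the series in Corollary \ref{explicit}(b) is $o(u^\gamma)$ by dominated convergence, since $2t\gamma<2t+1$. In both cases the corollary gives $\limsup n^\beta\E\hmu\le C\varepsilon$, and $\varepsilon$ is arbitrary.

\emph{Necessity.} Suppose $\hmu=o_\Prob(n^{-\beta})$. By Theorem \ref{lower}(b),
\begin{equation}
\Prob(T_n)\le C\varepsilon n^{-\beta}\quad\text{for all large }n.  \label{light}
\end{equation}
As $G$ is monotone, it suffices to show that $G(n^{-\beta/\gamma})\le C\varepsilon n^{-\beta}$ for all large $n$ in a geometric sequence that does not depend on $\varepsilon$.

Case 1: $d=1$ and $t\le1$. Let $S=\{x\notin T_n:p_0(x)\le u_n/4\}$. For $x\in S$ the density exceeds $u_n/2$ somewhere in $B(x,h_n)$. The polynomials in Proposition \ref{sob}(d) are now constants, and so $\sigma_{p_0}(B(x,h_n))\ge cu_n^2h_n^{1-2t}=c/(n\mu)$. A subset of $S$ whose points are more than $2h_n$ apart thus has at most $Cn\mu$ elements. Hence $S$ has Lebesgue measure at most $Cn\mu h_n$, and $\Prob(S)\le Cn\mu h_nu_n=C\mu$. Together with (\ref{light}) this gives $G(u_n/4)\le C\varepsilon n^{-\beta}$.

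Case 2: $\gamma<1$. Let $N_n\le n$ be the largest size of a subset of $\Omega\setminus T_n$ whose points are more than $2h_n$ apart in the norm $|\cdot|_\infty$. Then $\Omega\setminus T_n$ is covered by $N_n$ cubes of side $4h_n$, so that
\begin{equation}
G(u_n)\le\Prob(T_n)+u_nN_n(4h_n)^d=\Prob(T_n)+4^dN_n/n.  \label{cover}
\end{equation}
Let $K\ge2$ be an integer, and take a largest subset as above for the sample size $Kn$. The cubes of side $2h_{Kn}$ centered at its points are disjoint, and each has probability larger than $1/(Kn)$. At most $Kn\Prob(T_n)$ of them fail to meet $\Omega\setminus T_n$. Each of the others lies in one of $N_n$ cubes of side $8h_n$. Comparing volumes and using $(h_n/h_{Kn})^d=K^{1-\beta/\gamma}$, we obtain for large $n$
\begin{equation*}
\frac{N_{Kn}}{(Kn)^{1-\beta}}\le4^dK^{\beta-\beta/\gamma}\frac{N_n}{n^{1-\beta}}+CK^\beta\varepsilon.
\end{equation*}
Since $\gamma<1$, we can fix $K$ such that $4^dK^{\beta-\beta/\gamma}\le1/2$. Then $\limsup N_n/n^{1-\beta}\le C\varepsilon$ along $n=K^j$. Now (\ref{light}) and (\ref{cover}) complete the proof.
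\end{proof}

\subsection{Donsker-type Theorems for Densities in the Open Ball\label{sec:donsker}}

Consider the following four statements.
\begin{itemize}
\item[(D1)] $\|\hP-\Pn\|_{\mathcal{U}}=o_\Prob(n^{-1/2})$.
\item[(D2)] $\sqrt{n}(\hP-\Prob)$ converges weakly in $\ell^\infty(\mathcal{U})$ to the $\Prob$-Brownian bridge.
\item[(D3)] $\sqrt{n}(\hP-\Prob)f\rightsquigarrow N(0,\operatorname{Var}f(X_1))$ for every $f\in\mathcal{C}$.
\item[(D4)] $\hmu=o_\Prob(n^{-1/2})$.
\end{itemize}
By Theorem \ref{exist}(b) we always have (D4)$\Rightarrow$(D1)$\Rightarrow$(D2)$\Rightarrow$(D3). To close the circle we need the limit of $\langle\hp,f\hp\rangle$ in (\ref{identity}). This requires an argument, because under Assumption \ref{A2} the estimator $\hp$ is not consistent in the norm of $\W$. Define
\begin{equation*}
b(f)=D^2\,\Prob f-\langle p_0,fp_0\rangle,\qquad f\in\W.
\end{equation*}
Let $\mathcal{C}_+$ be the set of those $f\in\mathcal{C}$ on whose support $p_0$ is positive. Put $\mathcal{T}=\mathcal{C}$ if $t>d$, and $\mathcal{T}=\mathcal{C}_+$ if $t\le d$.

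\begin{prop}
\label{bias}For every $f\in\mathcal{T}$,
\begin{equation*}
(\hP-\Pn)f=\hmu\,b(f)+o_\Prob(\hmu+n^{-1/2}).
\end{equation*}
\end{prop}

\begin{proof}
We may assume $|f|\le1$. Then $\varphi=-f^2e_n$ is allowed in (\ref{VI}). With (\ref{psi}) and (\ref{psi2}) this gives
\begin{align}
\hmu\langle\hp,f^2e_n\rangle&\le\Pn\left(f^2(1-p_0/\hp)\right)-\int f^2e_n+\hmu D^2\int f^2e_n  \notag\\
&\le\Zn(f^2\psi_{\hp})+\hmu D^2\int f^2e_n.  \label{local}
\end{align}
Let $S$ be the support of $f$. As $\psi$ is increasing, a sup-norm $\delta$-cover of $\mathcal{P}$ on $S$ yields brackets for the class $\{f^2\psi_p:p\in\mathcal{P}\}$. Their squared $L^2(\Prob)$-size is at most $16\int_S\min(p_0,\delta^2/p_0)$. This is always $O(\delta)$, and it is $O(\delta^2)$ if $f\in\mathcal{C}_+$. By Proposition \ref{sob}(c), the bracketing entropy at size $\delta$ is therefore $O(\delta^{-2d/t})$ in general and $O(\delta^{-d/t})$ if $f\in\mathcal{C}_+$. For $f\in\mathcal{T}$ the relevant exponent is less than $2$, so the class is $\Prob$-Donsker (van der Vaart and Wellner (1996, Theorem 2.5.6)). Since $\psi_{\hp}\to0$ in $L^2(\Prob)$ by Proposition \ref{cons}, we get $\Zn(f^2\psi_{\hp})=o_\Prob(n^{-1/2})$.

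Propositions \ref{cons} and \ref{sob}(e) also show that, almost surely, $\int f^2e_n\to0$ and $\langle\hp,f^2e_n\rangle=\|fe_n\|^2+o(1)$. Hence (\ref{local}) gives $\hmu\|fe_n\|^2=o_\Prob(\hmu+n^{-1/2})$. Multiplying by $\hmu$ and taking square roots, we get $\hmu\|fe_n\|=o_\Prob(\hmu+n^{-1/2})$. Finally,
\begin{equation*}
\langle\hp,f\hp\rangle=\langle p_0,fp_0\rangle+\langle e_n,fp_0\rangle+\langle\hp,fe_n\rangle,
\end{equation*}
where the second term tends to zero and the third is at most $D\|fe_n\|$ in absolute value. Insert this and $\hP f\to\Prob f$ into (\ref{identity}).
\end{proof}

\begin{lem}
\label{shift}Suppose $U_n=V_n+A_n(b+o_\Prob(1))+o_\Prob(1)$, where $A_n\ge0$ and $b\ne0$ is a constant. If $U_n$ and $V_n$ converge weakly to the same law on $\mathbb{R}$, then $A_n=o_\Prob(1)$. In particular, (D1)--(D4) are equivalent whenever $b(f)\ne0$ for some $f\in\mathcal{T}$.
\end{lem}

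\begin{proof}
We may assume $b>0$. Then $U_n\ge V_n+bA_n/2+o_\Prob(1)$ with probability tending to one. Since $\arctan$ is bounded, increasing, and Lipschitz,
\begin{equation*}
\limsup\E[\arctan(V_n+bA_n/2)-\arctan V_n]\le\lim\E[\arctan U_n-\arctan V_n]=0.
\end{equation*}
The integrand on the left is non-negative and $V_n$ is tight, so $A_n=o_\Prob(1)$. By Proposition \ref{bias}, this applies with $A_n=\sqrt{n}\hmu$ and shows that (D3) implies (D4).
\end{proof}

We can now prove the main result.

\begin{thm}
\label{main}Let Assumption \ref{A2} hold, and suppose that $d=1$ or $t>d$. Then each of the statements (D1)--(D4) is equivalent to
\begin{equation*}
G(u)=o\left(u^{(2t+d)/(4t-d)}\right)\quad\text{as }u\to0.
\end{equation*}
\end{thm}

\begin{proof}
Let $\gamma=(2t+d)/(4t-d)$. If $t>d$, then $\gamma<1$. If $d=1$ and $t\le1$, then $\gamma<1+1/(2t)$ because $t>1/2$. Theorem \ref{rate} thus applies, with $\beta=1/2$, and shows that the displayed condition is equivalent to (D4). By Lemma \ref{shift} it remains to find $f\in\mathcal{T}$ with $b(f)\ne0$.

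Suppose $t>d$. As $r\to\infty$, the functions $\chi_{0,r}p_0$ stay bounded in $\W$ and converge to $p_0$ in $L^1$ and in $L^2$. They therefore converge weakly in $\W$, and $b(\chi_{0,r})\to D^2-\|p_0\|^2>0$.

Suppose $d=1$ and $t\le1$. In this range, composition with a Lipschitz function that vanishes at zero increases the norm by at most the Lipschitz constant as a factor. Hence $f_\delta=(1-\delta/p_0)_+$ belongs to $\W$, and $f_\delta p_0=(p_0-\delta)_+$ has norm at most $\|p_0\|$. As before, $b(f_\delta)\to D^2-\|p_0\|^2>0$ as $\delta\to0$. The function $f_\delta$ vanishes outside the compact set $\{p_0\ge\delta\}$. Approximating it by elements of $\mathcal{C}$ and multiplying by a cut-off function shows that it lies in the closure of $\mathcal{C}_+$. Since $b$ is continuous on $\W$, the proof is complete.
\end{proof}

\begin{remark}
\normalfont The criterion does not involve $D$, so enlarging the ball cannot restore efficiency. For $\Omega=\mathbb{R}$ it gives the following.
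\begin{center}
\begin{tabular}{lll}
\hline
law & order of $G(u)$ & (D1)--(D4) hold if and only if\\ \hline
normal & $u/\sqrt{\log(1/u)}$ & $t\ge1$\\
logistic & $u$ & $t>1$\\
Student, $\nu$ degrees of freedom & $u^{\nu/(\nu+1)}$ & $2(\nu-1)t>2\nu+1$\\ \hline
\end{tabular}
\end{center}
For the Cauchy law, Theorem \ref{rate} with $\gamma=1/2$ shows that $\hmu$ is not $o_\Prob(n^{-2t/(4t+3)})$. By Proposition \ref{bias}, for every $t$ and every $D>\|p_0\|$ there is then an $f\in\mathcal{C}$ for which $\hP f$ is not even $\sqrt{n}$-consistent.
\end{remark}

The next theorem covers all $d$ and all $t>d/2$.

\begin{thm}
\label{cube}Let $\Omega=[0,1]^d$.

(a) If $t\ge d$, then (D1)--(D4) hold for every density that satisfies Assumption \ref{A2}.

(b) If $t<d$, then (D1)--(D4) all fail for the $C^\infty$-density proportional to $\exp(-1/x_1)$ and every $D>\|p_0\|$.
\end{thm}

\begin{proof}
(a) Apply Theorem \ref{upper} with $\mu=\varepsilon n^{-1/2}$ and the partition of $\Omega$ into cubes of side $\ell=1/\lceil(\varepsilon\sqrt{n})^{1/d}\rceil$. Since $\ell^{2t-d}\le\ell^d\le1/(\varepsilon\sqrt{n})$, we get for large $n$
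\begin{equation*}
\sqrt{n}\E\hmu\le C\varepsilon+C\int\min\left(\sqrt{n}p_0,\frac{1}{\varepsilon^2\sqrt{n}p_0}\right).
\end{equation*}
The integrand is at most $1/\varepsilon$ and tends to zero pointwise. This proves (D4).

(b) Take $\mu=n^{-1/2}$. Then $u=n^{-a}$ with $a=(4t-d)/(4t+2d)<1/2$. Fix $a<a'<1/2$ and let $S=\{x\in\Omega:x_1\le1/(a'\log n)\}$. For $x\in S$ we have $p_0\le Cn^{-a'}$ on $B(x,h)$, because $h\log^2n\to0$. Hence $S\subseteq T$ for large $n$. On the other hand, $\Prob(S)=n^{-a'+o(1)}$. By Theorem \ref{lower}(b), (D4) fails.

Let $f_\delta(x)=1-\chi(x_1/\delta,0,\ldots,0)$, which belongs to $\mathcal{C}_+$. As $\delta\to0$, the function $f_\delta p_0$ converges to $p_0$ uniformly together with all derivatives. Hence $b(f_\delta)\to D^2-\|p_0\|^2>0$, and Lemma \ref{shift} applies.
\end{proof}

\begin{remark}
\normalfont(i) For $d\ge2$ and $d/2<t\le d$, Theorems \ref{upper} and \ref{lower} give a sufficient and a necessary condition for (D4). We have not shown that they match for every $p_0$, and we do not claim that (\ref{C}) is the right criterion in this range.

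(ii) The multiplier also controls rougher index classes: if $d/2<s<t$ and $\hmu=o_\Prob(n^{-t/(s+t)})$, then (D1) holds with $\mathcal{U}_s$ in place of $\mathcal{U}$. To see this, fix $d/2<r<s$ and put $\delta=n^{-1/(2s+2t)}$. From
\begin{equation*}
\|e_n\|_0^2=(\hP-\Pn)e_n+\Zn e_n\le C\hmu+C\|\Zn\|_{\mathcal{U}_r}\|e_n\|_0^{1-r/t}
\end{equation*}
we get $\|e_n\|_0=o_\Prob(\delta^t)$. By extension to $\mathbb{R}^d$ and Fourier truncation, each $f\in\mathcal{U}_s$ is a sum $f_1+f_2$ with $\|f_1\|\le C\delta^{s-t}$, $\|f_2\|_0\le C\delta^s$, and $\|f_2\|_r\le C\delta^{s-r}$. Hence
\begin{equation*}
\|\hP-\Pn\|_{\mathcal{U}_s}\le C\left(\hmu\delta^{s-t}+\|e_n\|_0\delta^s+\|\Zn\|_{\mathcal{U}_r}\delta^{s-r}\right)=o_\Prob(n^{-1/2}).
\end{equation*}
If $p_0$ is positive on the cube and Assumption \ref{A2} holds, Theorem \ref{upper} with a grid of side $\ell\asymp n^{-1/(2t+d)}$ and $\mu=\ell^{2t}$ gives $\E\hmu=O(n^{-2t/(2t+d)})$. Every $s>d/2$ is then covered. This extends the known Donsker-type theorem for Sobolev index classes to all dimensions.
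\end{remark}

\subsection{Donsker-type Theorems for Densities on the Sphere\label{sec:sphere}}

Let $\Omega=[0,1]^d$. As $\W$ is compactly embedded in $L^2$, there is an orthonormal basis $\phi_1=1,\phi_2,\ldots$ of $L^2$ with $\langle\phi_j,g\rangle=\rho_j\int\phi_jg$ for all $g\in\W$, where $1=\rho_1\le\rho_2\le\cdots$. The numbers $\rho_j^{-1/2}$ are the approximation numbers of the embedding, so $\rho_j\asymp j^{2t/d}$ (Edmunds and Triebel (1996, Section 3.3)). Put $c_j=\int p_0\phi_j$.

\begin{thm}
\label{sphere}Let Assumption \ref{A3} hold. Then each of the statements (D1)--(D4) is equivalent to
\begin{equation}
\mu^{d/(2t)}\sum_{j\ge1}\frac{\rho_j^2c_j^2}{1+\mu\rho_j}\to\infty\quad\text{as }\mu\to0.  \label{rough}
\end{equation}
In particular, if $|c_j|\asymp j^{-r/d-1/2}$ for some $r>t$, they hold if and only if $r<2t-d/2$.
\end{thm}

\begin{proof}
\emph{Step 1: Reduction to (D4).} Define $\Lambda(g)=\langle p_0,g\rangle-D^2\int g$, so that $b(f)=-\Lambda(fp_0)$. We have $b(1/p_0)=D^2-1\ne0$, and $\mathcal{T}=\mathcal{C}$ is dense in $\W$. Hence $b(f)\ne0$ for some $f\in\mathcal{T}$, and (D1)--(D4) are equivalent by Lemma \ref{shift}. For this $f$, Propositions \ref{cons} and \ref{bias} also give $\hmu=o_\Prob(1)$. We may therefore work on an event of probability tending to one on which $\int\hp=1$ and $\hp\ge\min p_0/2$.

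\emph{Step 2: Two inequalities.} On this event (\ref{VI}) is an equality for every $g\in\W$. It reads
\begin{equation}
\Zn(g/\hp)=\int e_ng/\hp+\hmu\langle e_n,g\rangle+\hmu\Lambda(g).  \label{euler}
\end{equation}
From $\|\hp\|=\|p_0\|$, and from (\ref{euler}) with $g=e_n$, we obtain
\begin{equation}
\|e_n\|^2=-2\Lambda(e_n),\qquad\int e_n^2/\hp+\frac{\hmu}{2}\|e_n\|^2=\Zn(e_n/\hp).  \label{two}
\end{equation}
Let $|g|_\mu^2=\|g\|_0^2+\mu\|g\|^2$, and let $z(\mu)$ and $\lambda(\mu)$ be the dual norms of $\Zn$ and $\Lambda$:
\begin{equation*}
z(\mu)^2=\sum_j\frac{(\Zn\phi_j)^2}{1+\mu\rho_j},\qquad\lambda(\mu)^2=\sum_j\frac{\Lambda(\phi_j)^2}{1+\mu\rho_j}.
\end{equation*}
Then $z(\mu)$ decreases and $\mu\lambda(\mu)$ increases with $\mu$. By Proposition \ref{sob}(a),(b), multiplication by $\hp$ and by $1/\hp$ is bounded for $|\cdot|_\mu$, uniformly in $\mu$ and $n$.

The second relation in (\ref{two}) gives $|e_n|_{\hmu}\le Cz(\hmu)$. Then (\ref{euler}) gives $\hmu\lambda(\hmu)\le Cz(\hmu)$, and by monotonicity
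\begin{equation}
\mu\lambda(\mu)\le Cz(\mu)\quad\text{if }\mu\le\hmu.  \label{first}
\end{equation}
For arbitrary $\mu$, the two relations in (\ref{two}) give $\mu\|e_n\|^2\le2\mu\lambda(\mu)|e_n|_\mu$ and $\|e_n\|_0^2\le Cz(\mu)|e_n|_\mu$. Hence $|e_n|_\mu\le C(z(\mu)+\mu\lambda(\mu))$. If $\hmu\le\mu'$, then (\ref{euler}) gives $z(\mu')\le C(|e_n|_{\mu'}+\mu'\lambda(\mu'))$. By monotonicity,
\begin{equation}
z(\mu')\le C\left(z(\mu)+\mu\lambda(\mu)\right)\quad\text{if }\hmu\le\mu'\le\mu.  \label{second}
\end{equation}

\emph{Step 3: The size of $z$.} Put $a=d/(2t)$ and let $1/n\le\mu\le1$. For $j\ge2$ the variance of $\phi_j(X_1)$ lies between $\min p_0$ and $\max p_0$, and so $n\E z(\mu)^2\asymp\mu^{-a}$. Now $z(\mu)$ is the norm of the average of $n$ i.i.d.\ centered vectors $\xi_i$ in a Hilbert space, with $|\xi_i|^2\le C/\mu\le Cn$. Therefore
\begin{equation*}
n^2\E z(\mu)^4\le n^{-1}\E|\xi_1|^4+3(\E|\xi_1|^2)^2\le C\mu^{-2a}.
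\end{equation*}
By the Paley--Zygmund inequality, $\Pr(n\mu^az(\mu)^2\ge c)\ge c$.

\emph{Step 4: Conclusion.} Since $\Lambda(\phi_j)=\rho_jc_j$ for $j\ge2$, condition (\ref{rough}) says that $\mu^a\lambda(\mu)^2\to\infty$. Suppose it holds, and let $\mu=\varepsilon n^{-1/2}$. If $\hmu\ge\mu$, then (\ref{first}) gives $\varepsilon^2\mu^a\lambda(\mu)^2\le Cn\mu^az(\mu)^2$. The right-hand side is tight, so $\Pr(\hmu\ge\mu)\to0$. This proves (D4).

Conversely, suppose that (D4) holds and that $\mu^a\lambda(\mu)^2$ is bounded along some sequence $\mu\to0$. Along this sequence take $n=\lceil\mu^{-2}\rceil$ and $\mu'=\varepsilon\mu$. By (\ref{second}), with probability tending to one,
\begin{equation*}
n\mu^az(\mu')^2\le C\left(n\mu^az(\mu)^2+1\right).
\end{equation*}
The right-hand side is tight and does not depend on $\varepsilon$. The left-hand side is at least $c\varepsilon^{-a}$ with probability at least $c$. For small $\varepsilon$ this is a contradiction.

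For the last claim put $j_0=\mu^{-a}$. The series in (\ref{rough}) is of order $j_0^{(4t-2r)/d}$ if $r<2t$, and it is $O(\log j_0)$ otherwise. It is of larger order than $j_0$ exactly when $r<2t-d/2$.
\end{proof}

\section{Simulation-Based Minimum Distance Estimators\label{sec:md}}

We finally consider a parametric model $\{p_\theta:\theta\in\Theta\}$ from which samples can be simulated.

\begin{asm}
\label{A4}$\Theta\subseteq\mathbb{R}^m$ is compact, each $p_\theta$ is a probability density in $\mathcal{P}$, and $\theta\mapsto p_\theta$ is injective and $L^2$-continuous. We have $p_0=p_{\theta_0}$ for an interior point $\theta_0$ of $\Theta$. There is a vector $\dot p$ of functions in $\W$ with
\begin{equation*}
\|p_\theta-p_0-(\theta-\theta_0)'\dot p\|\le C|\theta-\theta_0|^2.
\end{equation*}
The Fisher information $I=\int_{\{p_0>0\}}\dot p\dot p'/p_0$ is finite and non-singular, and $\int\dot p=0$.
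\end{asm}

Note that $\dot p=0$ on $\{p_0=0\}$, because $p_\theta\ge0$. Let $\tilde p_k(\theta)$ be the NPML-estimator computed from $k$ independent draws from $p_\theta$. Gach and P\"otscher (2011) compare $\hp$ with $\tilde p_k(\theta)$ in the $L^2$-norm with weight $1/\hp$. Since $\hp$ may now vanish, we add a floor $\tau_n>0$ and define
\begin{equation*}
\mathbb{Q}_{n,k}(\theta)=\int\frac{(\hp-\tilde p_k(\theta))^2}{\hp+\tau_n},\qquad\mathbb{Q}_n(\theta)=\int\frac{(\hp-p_\theta)^2}{\hp+\tau_n}.
\end{equation*}
Let $\hat\theta_{n,k}$ minimize $\mathbb{Q}_{n,k}$ over a finite $1/n$-net $\Theta_n\subseteq\Theta$. Let $\hat\theta_n$ minimize $\mathbb{Q}_n$ over $\Theta$, which corresponds to infinitely many simulations. Both minimizers are chosen measurably. Our concern is the limitation that stems from the auxiliary estimator, and we make no attempt to economize on $k$.

\begin{thm}
\label{MD}(a) Suppose (D4) and Assumption \ref{A4} hold. Let $\tau_n=1/\log(3+1/\varepsilon_n)$ with $\varepsilon_n=\sqrt{n}\hmu+1/n$. Then $\sqrt{n}(\hat\theta_n-\theta_0)\rightsquigarrow N(0,I^{-1})$. There is a sequence $k_0(n)$ such that the same is true for $\hat\theta_{n,k(n)}$ whenever $k(n)\ge k_0(n)$.

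(b) Suppose Assumption \ref{A2} holds and (D4) fails. Let $\varphi\in\mathcal{C}_+$ satisfy $\int\varphi=0$ and $\langle p_0,\varphi\rangle\ne0$. For small $\delta>0$ the model $p_\theta=p_0+\theta\varphi$, $|\theta|\le\delta$, satisfies Assumption \ref{A4} with $\theta_0=0$. However, there is no floor $\tau_n=o_\Prob(1)$ for which $\sqrt{n}\hat\theta_n\rightsquigarrow N(0,I^{-1})$.
\end{thm}

\begin{proof}
Write $w_n=1/(\hp+\tau_n)$.

(a) We have $\tau_n=o_\Prob(1)$, $\tau_n^{-1}\le\log(3+n)$, and $\sqrt{n}\hmu\tau_n^{-K}=o_\Prob(1)$ for every $K$. By (D2), $\|\hP-\Prob\|_{\mathcal{U}}=O_\Prob(n^{-1/2})$, and so $\|e_n\|_0^2=(\hP-\Prob)e_n=O_\Prob(n^{-1/2})$. Fix $d/2<s<t$. By Proposition \ref{sob}(c), both $\|e_n\|_s$ and $\|e_n\|_\infty$ are $O_\Prob(n^{-c})$. Put $w_n^0=1/(p_0+\tau_n)$. By Proposition \ref{sob}(b), multiplication by $w_n$ or by $w_n^0$ has norm at most $C\tau_n^{-K}$ on $\W$ and on $\W^s$, for some $K$.

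Put $J_n=\int\dot p\dot p'w_n$ and $S_n=\int e_n\dot pw_n$. From $w_n-w_n^0=-e_nw_nw_n^0$ and dominated convergence we get $J_n\to I$ in probability. Furthermore,
\begin{equation*}
S_n=(\hP-\Pn)(\dot pw_n)-\Zn(\dot p\,e_nw_nw_n^0)+\Zn(\dot pw_n^0).
\end{equation*}
The first term is bounded by $C\hmu\tau_n^{-K}$ and the second by $C\tau_n^{-2K}\|e_n\|_s\|\Zn\|_{\mathcal{U}_s}$. Both are $o_\Prob(n^{-1/2})$. For each component $i$, the functions $\dot p_i/(p_0+\tau)$, $0\le\tau\le1$, are pointwise monotone and $L^2(\Prob)$-continuous in $\tau$, and they have a square-integrable envelope. Their bracketing numbers are thus polynomial, and they form a Donsker class. Consequently
\begin{equation*}
\sqrt{n}S_n=\sqrt{n}\Zn(\dot p/p_0)+o_\Prob(1)\rightsquigarrow N(0,I).
\end{equation*}

By Proposition \ref{cons} we can choose $k_0(n)$ such that, for all $k\ge k_0(n)$, we have $\max_{\Theta_n}\|\tilde p_k(\theta)-p_\theta\|_0\le n^{-2}$ with probability at least $1-1/n$. Then $\max_{\Theta_n}|\mathbb{Q}_{n,k}-\mathbb{Q}_n|=o_\Prob(1/n)$. Either estimator, written as $\theta_0+\hat v$, therefore satisfies
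\begin{equation}
\mathbb{Q}_n(\theta_0+\hat v)\le\min_{\Theta_n}\mathbb{Q}_n+o_\Prob(1/n).  \label{near}
\end{equation}
For $\theta=\theta_0+v$ we have
\begin{equation*}
\mathbb{Q}_n(\theta)-\mathbb{Q}_n(\theta_0)=\int(p_\theta-p_0)^2w_n-2(\hP-\Prob)\left((p_\theta-p_0)w_n\right).
\end{equation*}
By Assumption \ref{A4}, the first term is at least $c|v|^2$ and the second is $|v|\,O_\Prob(n^{-1/2}\log^Kn)$, uniformly on $\Theta$. Uniformly over $|v|\le n^{-2/5}$, the right-hand side equals $v'J_nv-2v'S_n+o_\Prob(1/n)$. Using (\ref{near}) with the point of $\Theta_n$ nearest to $\theta_0$, we get $|\hat v|=O_\Prob(n^{-1/2}\log^Kn)$. Using it with the point nearest to $\theta_0+J_n^{-1}S_n$, we then get $\hat v=J_n^{-1}S_n+o_\Prob(n^{-1/2})$. This proves (a).

(b) Assumption \ref{A4} is immediate. With probability tending to one, $\hp$ is bounded away from zero on the support of $\varphi$. On this event $f_n=\varphi w_n$ is bounded in $\W$ by Proposition \ref{sob}(b). In probability, $f_n\to\varphi/p_0$ uniformly, and $f_n\hp=\varphi-\tau_nf_n\to\varphi$ in $\W$. Since $\mathbb{Q}_n$ is quadratic in $\theta$, we have $\hat\theta_n=(\hP-\Prob)f_n/\int\varphi f_n$ with probability tending to one, and the denominator converges to $I$. By (\ref{identity}) and the Donsker property of $\mathcal{U}$,
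\begin{equation*}
\sqrt{n}(\hP-\Prob)f_n=\sqrt{n}\Zn(\varphi/p_0)-\sqrt{n}\hmu\left(\langle p_0,\varphi\rangle+o_\Prob(1)\right)+o_\Prob(1).
\end{equation*}
If $\sqrt{n}\hat\theta_n\rightsquigarrow N(0,I^{-1})$, then the left-hand side and the first term on the right both converge to $N(0,I)$. Lemma \ref{shift} then gives (D4), a contradiction.
\end{proof}

\begin{remark}
\normalfont If $\Omega=\mathbb{R}^d$ and $p_0>0$, a function $\varphi$ as in Part (b) always exists, because the elements of $\mathcal{C}$ with integral zero are then dense in $\W$. For such densities, under the assumptions of Theorem \ref{main}, condition (\ref{C}) is thus necessary and sufficient for the existence of a vanishing floor with which $\hat\theta_n$ is efficient in every model satisfying Assumption \ref{A4}.
\end{remark}

\appendix

\section{Appendix: Proofs for Section \protect\ref{sec:prelim}\label{appA}}

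\begin{proof}[Proof of Proposition \ref{sob}(e)]
Put $\tilde g_n=fg_n$, which also converges weakly to zero. We must show that $\langle fg_n,\tilde g_n\rangle-\langle g_n,f\tilde g_n\rangle\to0$. Let $s=t-\lfloor t\rfloor$ and $|\alpha|\le\lfloor t\rfloor$. By the Leibniz rule, $\partial^\alpha(fg_n)-f\partial^\alpha g_n$ has support in a fixed compact set and involves only derivatives of $g_n$ of order less than $|\alpha|$. By Rellich's theorem it tends to zero in the norm $\|\cdot\|_s$. The same is true for $\tilde g_n$. We may therefore replace $\partial^\alpha(fg_n)$ by $fU$ and $\partial^\alpha(f\tilde g_n)$ by $fV$, where $U=\partial^\alpha g_n$ and $V=\partial^\alpha\tilde g_n$. The $L^2$-terms then cancel, which settles the case of integer $t$.

For non-integer $t$, the numerators in the two double integrals differ by
\begin{equation*}
(f(x)-f(y))\left[U(y)(V(x)-V(y))-V(y)(U(x)-U(y))\right].
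\end{equation*}
By the Cauchy--Schwarz inequality, the double integrals differ by at most $C(\int(U^2+V^2)\omega)^{1/2}$, where
\begin{equation*}
\omega(y)=\int\frac{(f(x)-f(y))^2}{|x-y|^{d+2s}}\,dx.
\end{equation*}
The function $\omega$ is bounded and vanishes at infinity. The functions $U$ and $V$ are bounded in $L^2$ and tend to zero locally in $L^2$, again by Rellich's theorem. The claim follows.
\end{proof}

\section{Appendix: Proofs for Section \protect\ref{sec:rates}\label{appB}}

\begin{proof}[Proof of Corollary \ref{explicit}]
Let $\ell_0$ be the power of $2$ in $(h/2,h]$, and write $\sigma=\sigma_{p_0}$. All families of cubes below are finite, because $\{p_0\ge v\}$ is bounded for every $v>0$.

(a) Let $\mathcal{Q}$ consist of the dyadic cubes $Q\subseteq\Omega$ of side $\ell_0$ with $M_Q:=\sup_Qp_0>u$. On these cubes the integrand in Theorem \ref{upper} is at most $\min(p_0,u^2/p_0)\le\min(p_0,u)$. Elsewhere it equals $p_0=\min(p_0,u)$. It remains to count the cubes. By Proposition \ref{sob}(d),
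\begin{equation*}
M_Q\le Ch^{-d}\Prob(Q)+Ch^{t-d/2}\sigma(Q)^{1/2}.
\end{equation*}
If the first term on the right is the larger one, then
\begin{equation*}
\int_Q\min(p_0,u)\ge\frac{u\,\Prob(Q)}{M_Q}\ge cuh^d=\frac cn.
\end{equation*}
Otherwise $\sigma(Q)\ge cu^2h^{d-2t}=c/(n\mu)$. Since $\sigma(\Omega)\le D^2$, we conclude that $\#\mathcal{Q}\le Cn\int\min(p_0,u)+Cn\mu$.

(b) For $j\ge0$ with $\ell_j:=2^j\ell_0\le1$ put $v_j=\ell_j^{2t}/\mu$ and $A_j=\{v_j\le p_0<4^tv_j\}$. Then $v_j\le4^{jt}u$, and the sets $A_j$ cover $\{p_0>u\}$ because $\mu\|p_0\|_\infty\le1$. Consider the dyadic intervals in $\Omega$ of length $\ell_j$ that meet $A_j$. Call such an interval \emph{flat} if the oscillation of $p_0$ on it is at most $v_j/2$, and \emph{steep} otherwise. Let $\mathcal{Q}$ be the family of all flat intervals, for all $j$.

On a flat interval of length $\ell_j$ we have $v_j/2\le p_0\le5v_j$. Its contribution to the integral in Theorem \ref{upper} is thus at most $2\ell_j^{2t}/(n\mu v_j)=2/n$. Since $nv_j\ell_j=(\ell_j/h)^{2t+1}$, the number of these intervals is at most
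\begin{equation*}
\frac{2G(5v_j)}{v_j\ell_j}\le Cn\,2^{-j(2t+1)}G(5\cdot4^{jt}u).
\end{equation*}

It remains to bound the probability of the set not covered by $\mathcal{Q}$. Its intersection with $\{p_0\le u\}$ has probability at most $G(u)$. Every other uncovered point lies in some $A_i$ and in a steep interval of length $\ell_i$. It therefore lies in a steep interval $Q$ that is maximal with respect to inclusion. If $Q$ has length $\ell_j$, then $j\ge i$, and so $p_0\le4v_j$ at that point. By Proposition \ref{sob}(d), a steep interval satisfies $v_j^2\le C\ell_j^{2t-1}\sigma(Q)$, that is, $v_j\ell_j\le C\mu\sigma(Q)$. Hence
\begin{equation*}
\Prob(Q\cap\{p_0\le4v_j\})\le C\mu\sigma(Q).
\end{equation*}
The maximal steep intervals do not overlap, so these probabilities sum to at most $C\mu D^2$. Theorem \ref{upper} now gives the result.
\end{proof}

\end{document}
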